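# ONE ARGUMENT FOR THE FIVE CASES OF THE BLOCK ANGULAR BASIS UPDATE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** *Stern and Vavasis bounded the parallel time and communication needed to update the triangular factor of a nonsingular column block angular basis after a pivot. Their analysis treats five cases. We show that in every case the procedure appends the entering column and then rearranges columns by two elementary moves. One move needs no communication, and the other needs no arithmetic. A single lemma then gives correctness in exact arithmetic, and a single count gives all their bounds, in their cost model and with lower order terms neglected as in their theorem.*

**RESUMO:** *UM SÓ ARGUMENTO PARA OS CINCO CASOS DA ATUALIZAÇÃO DE BASES ANGULARES. Para bases não singulares, em aritmética exata, dois movimentos elementares justificam o procedimento de Stern e Vavasis e fornecem suas cotas de complexidade, a menos de termos de ordem inferior.*

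**PALAVRAS-CHAVE:** Mudança de base, rotações de Givens.

## 1. PIVOTS IN ACTIVE SET METHODS

An active set method for a problem such as

$$\min\{fx : Ax = h,\ x \geq 0\}$$

works with a *basis* $B$, a nonsingular square matrix made of columns of $A$. A *pivot* removes a column $c$ and brings in a column $a$, giving a new basis $B'$. Following Saunders [7], one can solve systems in $B$ using only $B$ and an upper triangular $U$ with $U^tU = B^tB$. Each pivot then calls for an update of $U$. The classical methods for this are in [4] and [5].

For bases in column block angular form, Stern and Vavasis [9] gave a parallel update, $bup()$. Their main result, [9, Theorem 7.1], bounds its cost. They distinguish five cases, according to the blocks containing $a$ and $c$, and assemble each from substitutions, two kinds of reduction, and row and column insertions. We prove the same bounds for the same procedure without this division, and without using any result of [9].

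## 2. BLOCK ANGULAR BASES AND THEIR FACTORS

The basis and its factor have the forms

$$B = \begin{bmatrix} B^1 & & & C^1 \\ & \ddots & & \vdots \\ & & B^b & C^b \end{bmatrix}, \qquad U = \begin{bmatrix} V^1 & & & W^1 \\ & \ddots & & \vdots \\ & & V^b & W^b \\ & & & S \end{bmatrix}.$$

Here $B^k$ is $m(k) \times n(k)$ and $C^k$ is $m(k) \times l$. The blocks $V^k$ and $S$ are upper triangular, of orders $n(k)$ and $l$. The columns fall into $b$ *diagonal groups* and one *angular group*, numbered $b+1$. Different diagonal groups of $B$ are orthogonal, so Gram–Schmidt orthogonalization produces a factor of this form; see also [8, Section 7.2]. Put

$$d = \max\{m(1), \dots, m(b), l\},$$

which is $dbmax$ in [9]. Nonsingularity gives $n(k) \leq m(k) \leq d$.

The pivot deletes $c$ from group $outk$ and places $a$ at the end of group $ink$. Split $a$ into pieces $a^1, \dots, a^b$ like the rows of $B$. Then $a^k = 0$ for $k \notin K$, where $K = \{ink\}$ if $a$ is diagonal, and $K = \{1, \dots, b\}$ if $a$ is angular.

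We need one definition. Let $X$ be any matrix whose columns are divided into $b+1$ consecutive groups, possibly empty. A *block factor* of $X$ is a square upper triangular matrix $T$ such that

- $T^tT = X^tX$;
- with its rows and columns grouped like the columns of $X$, $T$ has the form displayed for $U$.

We again call its blocks $V^k$, $W^k$ and $S$. We allow $T$ to be singular. This lets us keep $a$ and $c$ in the same matrix throughout the update.

## 3. TWO BLOCK MOVES

The following moves rearrange the columns of $X$ and act on a block factor $T$ at the same time.

1. *Exchange.* Swap two adjacent columns $i$, $i+1$ of one group, in both $X$ and $T$. Then apply a Givens rotation to rows $i$, $i+1$ of $T$ to annihilate entry $(i+1,i)$. If that entry is already zero, the rotation is the identity.

2. *Transfer.* Make the last column of a diagonal group $k$ the first angular column, permuting the rows of $T$ along with its columns. The opposite transfer, of the first angular column to the end of group $k$, is allowed when that column vanishes in $W^j$ for every $j \neq k$.

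**Lemma 3.1.** *After either move, $T$ is a block factor of the rearranged $X$.*

*Proof.* A column permutation acts alike on $T^tT$ and $X^tX$, and an orthogonal row transformation leaves $T^tT$ unchanged. So only the form of $T$ needs checking.

In an exchange, the swap can create a nonzero below the diagonal only at $(i+1,i)$. The rotation removes it. The two rotated rows vanish before column $i$ and have the same zero blocks, so the form is kept.

For a transfer, note that reordering the diagonal groups, in rows and columns together, keeps the form. We may therefore suppose $k = b$. Now the matrix does not change at all: only the line between its last two groups moves by one position. Moving the line left demands no new zeros. Moving it right demands exactly the zeros that were assumed. ∎

We measure costs in the model of [9]. Node $k$, for $1 \leq k \leq b$, holds $B^k$, $C^k$, $a^k$, $V^k$ and $W^k$. Node 0 holds $S$. The nodes know the pivot indices, and reordering columns is a free change of labels. The parallel processing time in FLOPs is $pTime$, and the number of reals sent between nodes is $INC$. A FLOP is a multiplication together with an addition, so rotating a pair of entries takes 4 FLOPs. Forming a rotation takes $O(1)$. All constants in $O(\cdot)$ are absolute.

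In this model an exchange is computed at a single node. A transfer computes nothing and sends one row, the one that becomes, or ceases to be, the first row of $S$.

Below, no group has more than $d+2$ columns, and the angular group has at most $l+2$. A transfer therefore sends at most $l+2$ reals. Moreover, up to $O(d)$,

$$[V^k \ \ W^k] \text{ has at most } \tfrac32 d^2 \text{ stored entries, and } S \text{ has at most } \tfrac12 d^2. \tag{1}$$

A *pass* moves a column in one direction within its group, by successive exchanges. The exchange of $i$ and $i+1$ costs 4 FLOPs per stored entry of row $i$, plus $O(1)$, and a pass uses each $i$ at most once. Hence, again up to $O(d)$,

$$\text{a pass costs at most } 6d^2 \text{ in a diagonal group, and } 2d^2 \text{ in the angular group.} \tag{2}$$

## 4. BLOCK UPDATE PROCEDURE

Any column can serve as an angular column. So we append $a$ as one, move $a$ to its proper place and $c$ to the very end, and cut $c$ off.

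Set $p = 1$ if $a$ is diagonal and $p = 0$ if it is angular. Define $q$ in the same way for $c$, and let $r = |K|$. The times attached to the steps omit terms $O(d)$.

**Step 1. Append $a$.** Solve $U^tu = B^ta$ by blocks. For $k \notin K$ we have $u^k = 0$. The nodes $k \in K$ compute, in parallel,

$$u^k = (V^k)^{-t}(B^k)^ta^k, \qquad z^k = (C^k)^ta^k - (W^k)^tu^k,$$

and send $z^k$ to node 0, which computes $u^{b+1} = S^{-t}\sum_{k \in K} z^k$. Put

$$X = [B \ \ a], \qquad T = \begin{bmatrix} U & u \\ 0 & 0 \end{bmatrix},$$

with $a$ as the last angular column.

Apart from the sum, this takes one FLOP per stored entry of $[B^k \ \ C^k]$, $[V^k \ \ W^k]$ and $S$. By (1),

$$pTime \leq (2 + \tfrac32 + \tfrac12)d^2 + rd = 4d^2 + rd, \qquad INC = rl.$$

**Step 2. Bring the columns to the line.** If $q = 1$, pass $c$ to the end of its group. If $p = 1$, pass $a$ to the front of the angular group.

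The two passes rotate rows at different nodes, and column swaps commute with row rotations, so they run simultaneously. By (2),

$$pTime \leq \max(2p, 6q)\,d^2, \qquad INC = 0.$$

**Step 3. Cross the line.** If $q = 1$, transfer $c$ to the angular group. If $p = 1$, transfer $a$ to group $ink$, first exchanging it with $c$ if $c$ has just been put in front of it.

There is at most one rotation here, so

$$pTime = O(d), \qquad INC \leq (p+q)(l+2).$$

**Step 4. Drop $c$.** Pass $c$ to the end of the angular group. Delete the last row and column of $T$, and call the result $U'$. By (2),

$$pTime \leq 2d^2, \qquad INC = 0.$$

These steps are $bup()$, with the column $c$ and a zero row carried along. Section 5 matches them with the listing in [9]. Collecting the costs gives the theorem.

**Theorem 4.1.** *Let $B$ and $B'$ be nonsingular column block angular bases related by a pivot, and let $U$ be a block factor of $B$. In exact arithmetic the procedure returns a block factor $U'$ of $B'$. In the model of Section 3,*

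$$pTime \leq \big(6 + \max(2p, 6q)\big)d^2 + rd + O(d), \qquad INC \leq (r+p+q)\,d + 4.$$

*With lower order terms neglected, including $d$ next to $bd$, these are the bounds of [9, Theorem 7.1]:*

| Case | $a$ | $c$ | $(p,q,r)$ | $pTime$ | $INC$ |
|---|---|---|---|---|---|
| I | diagonal | diagonal, other group | $(1,1,1)$ | $12d^2$ | $3d$ |
| II | diagonal | diagonal, same group | $(1,1,1)$ | $12d^2$ | $3d$ |
| III | diagonal | angular | $(1,0,1)$ | $8d^2$ | $2d$ |
| IV | angular | diagonal | $(0,1,b)$ | $12d^2 + bd$ | $bd$ |
| V | angular | angular | $(0,0,b)$ | $6d^2 + bd$ | $bd$ |

*Proof.* The square matrix $Q = BU^{-1}$ is orthogonal, and $[U \ \ u] = Q^t[B \ \ a]$. So Step 1 produces a block factor of $X$.

If $p = 1$, the column of $a$ initially vanishes in $W^j$ for all $j \neq ink$. Exchanges combine only rows of one group, and the transfer of $c$ adds no row to a diagonal group. These zeros therefore persist, and the transfer of $a$ is allowed.

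By Lemma 3.1, the pass in Step 4 ends with a block factor $T$ of $[B' \ \ c]$. Since $T$ is upper triangular, the leading block of the equation $T^tT = X^tX$ reads $(U')^tU' = (B')^tB'$. Also, $U'$ inherits the form of $T$. The bounds are the sums of the costs of the four steps, with $l \leq d$. ∎

Two further observations of [9] follow from the same count. Suppose that messages can travel simultaneously and are charged along the critical path. Summing the $z^k$ over a binary tree then replaces $r$ by $1 + \lceil \log_2 r \rceil$ in both bounds. On a single processor, a pivot with $a$ diagonal takes at most $(4+6+2+2)d^2 + O(d)$ FLOPs, whatever the value of $b$.

## 5. COMPARISON WITH EARLIER UPDATES

To recover the listing of $bup()$ in [9, Section 7], erase the column of $c$ and the last row of $T$ at every stage. This affects no other entry. Indeed, each rotation is determined by the column that moves left, whereas $c$ only moves right, and the last row stays zero.

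After the erasure, a pass of $c$ is what [9] calls the reduction of a Hessenberg matrix, and the pass of $a$ is its reduction of $[u^{b+1} \ \ S]$. The transfers are its row messages. The exchange in Step 3 is its two-row reduction in Case II. In Case I the row of $c$ has a zero in the column of $a$, so that exchange is, up to sign, the row swap made in [9]. The step numbers correspond as follows.

| Step here | Case I | Case II | Case III | Case IV | Case V |
|---|---|---|---|---|---|
| 1 | 1–4 | 1–4 | 1–4 | 1–4 | 1–4 |
| 2 | 5 | 5 | 5 | 5 | none |
| 3 | 6 | 6, 7a | 6 | message in 6 | none |
| 4 | 7 | 7b | 7 | reduction in 6 | 5, 6 |

Thus the original listing performs a subset of our operations and sends a subset of our data, on the same nodes and schedule. Theorem 4.1 applies to it as well.

We close with a comparison of the accounts and the sources of the ideas.

- The procedure and its bounds are due to Stern and Vavasis. In Case IV their step costs, like ours, add up to a communication of $bd + d$, which their table reports as $bd$. In Case I their step estimates add up to $4d$, and our count confirms the tabulated $3d$.

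- Permuting the columns of a dense triangular factor by rotations is classical; see Stewart's LINPACK routine DCHEX [2]. Pushing the outgoing column to the end by adjacent swaps is also known, for example from the push-and-swap LU update discussed in [3]. The freedom to reorder diagonal groups is an instance of the freedom to reorder independent subtrees of an elimination tree [6]. Davis and Hager [1] treat row and column changes in general sparse Cholesky factors.

- What the present proof adds is the use of a block factor of $[B \ \ a]$ as the invariant, together with the view of a row message as a shift of the partition line. The matrix has the same form after every move. There are consequently no intermediate Hessenberg or trapezoidal shapes to follow from case to case, and one estimate covers all the reductions.
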